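# On the Query Complexity of Truthful Fair Allocation to Asymmetric Agents with Binary XOS Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider allocating $m$ indivisible goods, without payments, to agents with binary XOS valuations and arbitrary entitlements. Chen, Li, Luo and Zhang (2026) compute an allocation worth half of every agent's AnyPrice share (APS) with polynomially many value queries, and the ratio $1/2$ is optimal. We ask whether their algorithm can be made truthful.

We first show that truthfulness alone costs nothing in the ratio. There is a deterministic truthful $1/2$-APS mechanism, which uses exponentially many queries and may leave goods unallocated. Our main result is that the exponential cost is necessary. For every $\alpha>(3-\sqrt5)/2\approx0.382$, there are entitlements for which every deterministic truthful $\alpha$-APS mechanism needs $2^{\Omega(m)}$ value queries, even if it may discard goods. Thus half of the APS can be obtained truthfully or with few value queries, but not both.

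A similar separation holds for two agents with equal entitlements. Up to rounding, either requirement alone permits the ratio $2/3$. Together they permit no constant above $1/2$, even with an additive loss of $o(m)$.

## 1 Introduction

Valuations with binary marginals are a rare setting in which fairness, incentives and efficient computation are known to be compatible. For matroid-rank valuations, the prioritized egalitarian mechanism of Babaioff, Ezra and Feige [3] is truthful, runs in polynomial time, and has strong fairness guarantees.

The next class in the complement-free hierarchy is that of binary XOS valuations. For this class, Chen, Li, Luo and Zhang [9] give a polynomial-time algorithm, using value queries, that guarantees half of the AnyPrice share (APS) under arbitrary entitlements. An example of Kulkarni, Kulkarni and Mehta [19] shows that no larger fraction is possible. Chen et al. also determine the optimal ratio $1/n$ for the weighted maximin share (WMMS).

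Since these ratios are tight, the remaining room for improvement lies in the other properties of the algorithm. The APS algorithm lowers the agents' targets in response to their answers, and it offers no guarantee against misreporting. We study how much of the result survives when truthfulness is required.

| Requirement | APS ratio achieved | APS ratios ruled out |
|---|---|---|
| Polynomially many value queries | $1/2$ [9] | above $1/2$ [19] |
| Truthful | $1/2$ (**Theorem 1**) | above $1/2$ [19] |
| Both | no positive constant known to us | above $(3-\sqrt5)/2$ (**Theorem 3**) |

*Table 1: Deterministic mechanisms for binary XOS valuations and arbitrary entitlements. Goods may be left unallocated.*

### 1.1 Our Contribution

We first construct a deterministic truthful mechanism that gives each agent at least $\lceil \mathsf{APS}_i/2\rceil$ (Theorem 1). A variant gives $\lceil\mathsf{WMMS}_i/n\rceil$ (Corollary 1). Both may discard goods, and both read the valuations in full, using $n2^m$ queries.

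Our main result is a lower bound of $2^{\Omega(m)}$ value queries for deterministic truthful mechanisms whose APS ratio is a constant above $(3-\sqrt5)/2$ (Theorem 3). The hard instances have $n\le m$ agents, so at ratio $1/2$ the bound is optimal up to the constant in the exponent. They use three distinct entitlements, and all but two agents make a fixed additive report. Theorem 4 gives a separation between $2/3$ and $1/2$ for two symmetric agents with large shares.

The lower bound has three steps.

1. With few queries, the bundles of a given size that an agent can obtain are the subsets of a few sets, which we call *zones*. Fairness forces some zone to be dense.
2. Agents with tiny entitlements, who must each receive a good, make the zones of one agent denser still. The zones of two agents are then forced to overlap.
3. Dense overlapping zones are incompatible with few queries. We use Brouwer's theorem to draw each agent's valuation from the zones that the other's valuation induces. We find a profile in which neither agent is fully satisfied, and then satisfy both with intersecting bundles that the mechanism fails to notice.

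### 1.2 Related Work

The APS is due to Babaioff, Ezra and Feige [4], and the WMMS to Farhadi et al. [15]. Truthful fair mechanisms are known for binary additive valuations [16] and for matroid-rank valuations [3, 8, 22, 23].

For binary XOS valuations, the closest results concern other objectives. No deterministic truthful mechanism guarantees more than $\sqrt3-1$ of the optimal welfare [3], and maximum Nash welfare is manipulable under every tie-breaking rule [22]. Barman and Verma [8] characterize truthful non-wasteful mechanisms by a local condition. We know of no earlier deterministic truthful mechanism with a constant share guarantee on this class.

For general additive valuations, deterministic truthful mechanisms that allocate all goods have poor maximin guarantees even for two agents [1]. Randomized mechanisms are studied in [5, 6]. Query and communication lower bounds for fair division without incentives appear in [20, 21].

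In auctions with payments, truthful mechanisms are known to need more queries or communication than algorithms [2, 12]. We are not aware of an earlier separation of this kind for share guarantees without payments.

We borrow several ideas.

- The greedy process in Section 3 is the one behind the prioritized egalitarian mechanism and Yankee Swap [3, 23].
- Comparing the process with and without an agent follows Clarke [10]. Cole, Gkatzelis and Goel [11] use discarding in place of payments.
- Bounding the complexity of a menu by the number of queries follows Dobzinski [12, 13].
- Hiding a bundle among identically distributed ones is familiar from lower bounds for simultaneous protocols [14]. Our version uses an $\varepsilon$-net argument [17].

## 2 Preliminaries

There are agents $N=\{a_1,\dots,a_n\}$ and a set $M$ of $m$ goods. The entitlements $b_i>0$ are public and sum to one. An allocation consists of disjoint bundles $A_1,\dots,A_n$, which need not cover $M$.

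### 2.1 Fairness Notions

The AnyPrice share of $a_i$ is

$$\mathsf{APS}_i=\min_{p\ge0,\;p(M)=1}\ \max_{S:\,p(S)\le b_i}v_i(S).$$

Her weighted maximin share is $\mathsf{WMMS}_i=\max\min_j v_i(S_j)\,b_i/b_j$, where the maximum is over partitions $(S_1,\dots,S_n)$ of $M$. For equal entitlements this is the maximin share $\mathsf{MMS}_i$, and $\mathsf{MMS}_i\le \mathsf{APS}_i$.

If $b_i=1/r$ and $a_i$ has $r$ disjoint bundles of value $K$, then $\mathsf{APS}_i\ge K$, because one of these bundles is always affordable.

### 2.2 Valuation Functions

A valuation is *binary XOS* if $v(S)=\max_{F\in\mathcal F}|S\cap F|$ for some nonempty family $\mathcal F$. These are exactly the XOS valuations with marginals in $\{0,1\}$ [7].

A set $S$ is *non-wasteful* if $v(S)=|S|$. Subsets of non-wasteful sets are non-wasteful, and $v(S)$ is the largest size of a non-wasteful subset of $S$. We write $\mathrm{add}_F$ for the valuation $S\mapsto|S\cap F|$.

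**Lemma 1** ([9]). *For every $T\subseteq M$, we have $v_i(M\setminus T)\ge\mathsf{APS}_i-\lfloor b_i|T|\rfloor$.*

*Proof.* The case $T=\varnothing$ is clear. Otherwise, spread the price uniformly over $T$. Some affordable bundle has value at least $\mathsf{APS}_i$, and it contains at most $\lfloor b_i|T|\rfloor$ goods of $T$. Remove these goods. ∎

### 2.3 Mechanisms

A *mechanism* is a deterministic procedure that adaptively asks value queries "what is $v_i(Z)$?" of the reported binary XOS valuations and outputs an allocation $A(v)$. We write $Q$ for its worst-case number of queries. Computation is otherwise unrestricted.

The mechanism is *truthful* if $v_i(A_i(v))\ge v_i(A_i(v_i',v_{-i}))$ for all $i$, $v$ and $v_i'$. It is *$\alpha$-APS* if $v_i(A_i(v))\ge\alpha\,\mathsf{APS}_i$ for all $i$ and $v$.

We use Hoeffding's inequality for sampling without replacement [18]. If $P$ is a uniformly random $a$-subset of $X$ and $Z$ is fixed, then $|P\cap Z|$ is at least $u$ above its mean with probability at most $e^{-2u^2/a}$. The same bound holds for deviations below the mean.

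## 3 Truthful Mechanisms with Binary XOS Valuations

### 3.1 The Mechanism

A vector $q$ of nonnegative integers is *feasible in $X\subseteq M$* if $X$ contains disjoint sets $I_1,\dots,I_n$ such that $I_j$ is non-wasteful for $v_j$ and has size $q_j$. Lowering $q$ or enlarging $X$ preserves feasibility.

A *schedule* is a linear order of the slots $(i,s)\in[n]\times[m]$ in which $(i,s)$ precedes $(i,s+1)$. For a set $J$ of agents, the *greedy process on $J$* starts from $q=0$ and scans the schedule. At slot $(j,s)$ it raises $q_j$ to $s$ if $a_j\in J$, $q_j=s-1$, and the raised vector is feasible in $M$.

Let $q^{N}(\sigma)$ and $q^{-i}(\sigma)$ be the vectors just after slot $\sigma$ in the processes on $N$ and on $N\setminus\{a_i\}$, respectively. A set $S$ is *admissible for $a_i$* if it is empty or if $q^{-i}(i,|S|)$ is feasible in $M\setminus S$.

Admissibility does not depend on $v_i$. It is also inherited by subsets, since a smaller set corresponds to an earlier slot and leaves more goods.

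> **Algorithm 1.**
> 1. For each $i$, let $u_i$ be the largest size of a set that is both non-wasteful and admissible for $a_i$.
> 2. Run the greedy process on $N$. Choose disjoint non-wasteful sets $I_1,\dots,I_n$ realizing its final vector.
> 3. Give $a_i$ any $u_i$ goods of $I_i$, and discard all remaining goods.

**Lemma 2.** *For every schedule, Algorithm 1 is well defined and truthful, and it gives $a_i$ value $u_i$.*

*Proof.* Suppose that $u_i\ge1$, and let $\sigma=(i,u_i)$. By the definition of $u_i$, the vector $q^*=q^{-i}(\sigma)+u_ie_i$ is feasible in $M$.

We claim that up to slot $\sigma$, the process on $N$ accepts every raise of $a_i$ and otherwise makes the same decisions as the process without $a_i$. Argue by induction over the slots. A raise of $a_i$, or a raise accepted without $a_i$, leads to a vector below $q^*$ and is therefore accepted. A raise rejected without $a_i$ is also rejected in her presence, since her presence only increases the vector.

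Hence $q^N(\sigma)=q^*$. It follows that $|I_i|\ge u_i$, and that the sets $(I_j)_{j\ne i}$ witness the feasibility of $q^{-i}(\sigma)$ in $M\setminus A_i$. So $A_i$ is admissible and has value $u_i$. The same is trivially true when $u_i=0$.

Thus every report gives $a_i$ an admissible set. The true value of that set is the size of a subset that is admissible and truly non-wasteful. It is therefore at most her truthful value $u_i$. ∎

### 3.2 Fairness Guarantees

**Theorem 1.** *For binary XOS valuations and arbitrary entitlements, there is a deterministic truthful mechanism, which may discard goods, that makes at most $n2^m$ value queries and guarantees*

$$v_i(A_i)\ \ge\ \max\left\{\left\lceil \frac{\mathsf{APS}_i}{2}\right\rceil,\ \left\lfloor \frac{\mathsf{APS}_i}{2-b_i}\right\rfloor\right\}\qquad\text{for all } i.$$

*Proof.* Use Algorithm 1 with the slots $(i,s)$ sorted by $s/b_i$, breaking ties by index. Fix $i$ and $s\in[m]$. Then $q_j^{-i}(i,s)\le sb_j/b_i$ for all $j\ne i$. So $q^{-i}(i,s)$ is feasible in some set $T$ with $|T|\le s(1-b_i)/b_i$.

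Every $s$-subset of $M\setminus T$ is admissible. By Lemma 1, we get $u_i\ge s$ whenever

$$s+\lfloor s(1-b_i)\rfloor\le\mathsf{APS}_i .$$

The left side is at most $2s-1$, and also at most $s(2-b_i)$. This gives both bounds. ∎

**Corollary 1.** *In the same setting, there is a deterministic truthful mechanism, which may discard goods, that guarantees $v_i(A_i)\ge\lceil\mathsf{WMMS}_i/n\rceil$ for all $i$.*

*Proof.* Assume $b_1\ge\dots\ge b_n$, and sort the slots by $s$ and then by index. Let $s=\lceil\mathsf{WMMS}_i/n\rceil\ge1$. The vector $q^{-i}(i,s)$ is feasible in a set $T$ of at most $(n-1)(s-1)+i-1$ goods.

As observed in [9], the first $i$ bundles of the WMMS partition of $a_i$ are each worth at least $\mathsf{WMMS}_i$. Values are integers, so each is worth at least $n(s-1)+1$. One of these bundles contains at most $(n-1)(s-1)$ goods of $T$. Hence $v_i(M\setminus T)\ge s$, and $u_i\ge s$. ∎

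**Remark 1.** Without truthfulness, $\lfloor\mathsf{APS}_i/(2-b_i)\rfloor$ is attainable in polynomial time by a small change to the algorithm of [9]. Start with all quotas $q_i=m$. Serve the agents in nondecreasing order of $q_i/b_i$, giving each a non-wasteful set of $q_i$ remaining goods. If $a_i$ cannot be served, lower $q_i$ by one and restart.

When $a_i$ cannot be served, at most $q_i(1-b_i)/b_i$ goods have been taken, so Lemma 1 gives $q_i>\mathsf{APS}_i/(2-b_i)$. The quota therefore never falls below the claimed bound.

## 4 Lower Bounds on the Number of Queries

Throughout this section, fix a truthful mechanism that makes at most $Q$ queries.

### 4.1 Menus and Zones

The *menu* of $a_i$ against $v_{-i}$ is

$$\mathcal M_i(v_{-i})=\{S:\ S\subseteq A_i(v_i',v_{-i})\text{ for some report }v_i'\}.$$

By truthfulness, $a_i$ always obtains the largest value that any set in her menu has for her. In particular, $S\in\mathcal M_i(v_{-i})$ if and only if $S\subseteq A_i(\mathrm{add}_S,v_{-i})$.

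**Lemma 3.** *Fix $i$, $v_{-i}$ and $k\ge1$.*

*(a) There is a list of at most $Q+1$ sets, each of size at least $k$, such that a $k$-set belongs to $\mathcal M_i(v_{-i})$ if and only if it is contained in a listed set.*

*(b) There are at most $Q$ queries such that, if $v'_{-i}$ agrees with $v_{-i}$ on them, then every $k$-set in $\mathcal M_i(v'_{-i})$ belongs to $\mathcal M_i(v_{-i})$.*

*(c) For each $S\in\mathcal M_i(v_{-i})$, there are at most $Q$ queries such that, if $v'_{-i}$ agrees with $v_{-i}$ on them, then $S\in\mathcal M_i(v'_{-i})$.*

*Proof.* Let $v^*$ be the valuation whose non-wasteful sets are the sets of size less than $k$ together with the $k$-sets outside $\mathcal M_i(v_{-i})$. Run the mechanism on $(v^*,v_{-i})$, and let $A$ be the bundle of $a_i$. All subsets of $A$ are in the menu, so $v^*(A)<k$.

(a) Among $A$ and the sets queried of $a_i$, list those $Z$ with $|Z|\ge k$ and $v^*(Z)<k$. Every $k$-subset of a listed set is in the menu.

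Conversely, suppose that a $k$-set $S$ is in the menu but lies in no listed set. Then $\max\{v^*,\mathrm{add}_S\}$ agrees with $v^*$ on $A$ and on all queried sets. Reporting it produces the same run and gives $a_i$ value less than $k$, although $S$ is in her menu. This contradicts truthfulness.

(b) Take the queries made of the other agents in this run. On $(v^*,v'_{-i})$, agent $a_i$ again receives $A$. Hence her new menu contains no $k$-set that is non-wasteful for $v^*$.

(c) Take the queries made of the other agents in the run on $(\mathrm{add}_S,v_{-i})$. ∎

We call the sets in (a) the *zones of $a_i$ at level $k$ against $v_{-i}$*. Every subset of such a zone with at most $k$ goods is in the menu.

From now on, the reports of $a_3,\dots,a_n$ are fixed and omitted from the notation. We also fix a set $W\subseteq M$.

**Definition 1.** Agent $a_i$, where $i\in\{1,2\}$, is *$(x,\lambda)$-dense at level $k$* if the following holds against every report of the other agent. For every $U\subseteq W$ with $|U|\ge\lambda k$, some zone of $a_i$ at level $k$ contains at least $x|U|$ goods of $U$.

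The next lemma derives density from fairness. The set $D$ in its statement may be empty.

**Lemma 4.** *Let $r,k,K$ be positive integers, and let $D\subseteq M\setminus W$ have size $rd$ for an integer $0\le d<K$. Suppose that, against every report of the other agent:*

*(i) every zone of $a_i$ at level $k$ contains at most $rz$ goods of $D$;*

*(ii) for all disjoint $K$-sets $F_1,\dots,F_r$, agent $a_i$ with valuation $\max_j\mathrm{add}_{F_j}$ obtains value at least $k$.*

*If $\theta>0$ satisfies $x(K-d)+z\le k-2\theta K$ and $2r(Q+1)<e^{2\theta^2K}$, then $a_i$ is $(x,rK/k)$-dense at level $k$.*

*Proof.* Suppose that, against some report, every zone contains fewer than $x|U|$ goods of a set $U\subseteq W$ with $|U|\ge rK$. Choose disjoint sets $F_1,\dots,F_r$ uniformly at random, each consisting of $K-d$ goods of $U$ and $d$ goods of $D$.

For a zone $Z$, the two parts of $F_j$ meet $Z$ in at most $x(K-d)$ and $z$ goods in expectation. So $|Z\cap F_j|\ge k$ has probability at most $2e^{-2\theta^2K}$. By a union bound, there is a choice for which no zone contains $k$ goods of any $F_j$.

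By (ii), however, some $k$-subset of some $F_j$ is in the menu. It lies in a zone, a contradiction. ∎

### 4.2 Two Agents with Overlapping Zones

Fix rationals $x_1,x_2\in(0,1)$ with $x_1+x_2>1$, and fix $\lambda\ge1$. Put

$$\delta=\frac{x_1+x_2-1}{10},\qquad L=\lceil\lambda\rceil .$$

Note that $10\delta<\min\{x_1,x_2\}$. For a large integer $k$, define

$$d_1=\frac{k}{x_1-2\delta},\qquad d_2=\frac kL,\qquad s_i=(x_i-3\delta)d_i,\qquad p=\delta d_1,$$

$$t_0=\delta d_2,\qquad t_1=Ld_1,\qquad \ell=s_2+t_1,\qquad w=\frac{L\ell}{\delta}.$$

All of these are fixed positive rational multiples of $k$. We let $k$ range over the multiples of a fixed integer, chosen so that every size used below is an integer. We will use the relations

$$k=s_1+p=Ld_2,\qquad d_2\le k\le d_1\le\ell,\qquad t_0\le p\le t_1\le\delta w .$$

**Theorem 2.** *There is a constant $c=c(x_1,x_2,\lambda)>0$ such that the following holds for all sufficiently large such $k$. Suppose that $|W|=w$, that $a_1$ is $(x_1,\lambda)$-dense at level $k$, and that $a_2$ is $(x_2,\lambda)$-dense at levels $s_2$ and $\ell$. Then $Q>e^{ck}$.*

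*Proof.* Assume that $Q\le e^{ck}$, where $c$ is fixed below. We say that an event holds *with high probability* (w.h.p.) if it fails with probability $e^{-\Omega(k)}$.

**The valuations.** A *core* for $a_i$ consists of $L$ disjoint *blocks* in $W$, each of size $d_i$. Their union is denoted by $C_i$. Given a core and a nonempty list of equal-sized subsets of $W$, called *petals*, define

$$v_i(S)=\max_{\text{petals }P}\varphi_i(S,P),\qquad \varphi_i(S,P)=|S\cap P|+\max_{\text{blocks }B}\min\{s_i,\ |S\cap(B\setminus P)|\}.$$

This valuation is binary XOS. Its defining family consists of the unions of a petal with at most $s_i$ further goods from one block.

We call $a_i$ *full* if she obtains value $s_i$ plus the petal size. Equivalently, her bundle contains a whole petal and $s_i$ further goods from one block.

The petals of $a_1$ will have size $p$. Those of $a_2$ will have size $t$, for a *stage* $t\in\{t_0,\dots,t_1\}$.

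**Claim 1.** *An agent $a_i$ with such a valuation obtains value at least $s_i$, whatever the other agent reports.*

We have $|C_1|\ge\lambda k$ and $|C_2|\ge\lambda s_2$. Apply density to $U=C_i$, at level $k$ for $a_1$ and at level $s_2$ for $a_2$. Some zone contains at least $x_id_i\ge s_i$ goods of one block. Any $s_i$ of these goods form a set that is in the menu and has value $s_i$. This proves the claim.

**The distribution.** We have $w\ge\lambda\ell\ge\lambda k$, so density applies to $U=W$. We can therefore fix:

- for every report $v_2$, a set $X_1(v_2)\subseteq W$ of size $x_1w$ that lies in a zone of $a_1$ at level $k$ against $v_2$;
- for every report $v_1$, a set $X_2(v_1)\subseteq W$ of size $x_2w$ that lies in a zone of $a_2$ at level $\ell$ against $v_1$.

Let $\nu_i$ be a distribution on the subsets of $W$ of size $x_iw$. A *sample for $a_i$* is obtained by drawing a set $X$ from $\nu_i$ and then a uniformly random sequence of distinct goods of $X$. The sequence has length $k$ for $a_1$ and length $\ell$ for $a_2$.

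Give each agent a uniformly random core and $R=\lceil e^{3ck}\rceil$ samples, all independent. The first $p$ goods of each sample of $a_1$ form a petal, and this defines $v_1$. The first $t$ goods of each sample of $a_2$ form a petal at stage $t$, and this defines $v_2^t$. Let $\tau$ be an independent, uniformly random stage.

Consider the map

$$(\nu_1,\nu_2)\ \longmapsto\ \big(\text{law of }X_1(v_2^\tau),\ \text{law of }X_2(v_1)\big).$$

It is a polynomial map from a product of two simplices to itself. By Brouwer's theorem it has a fixed point, and we use this fixed point as $(\nu_1,\nu_2)$.

**Three estimates.** There is a constant $\gamma>0$, depending only on $x_1,x_2,\lambda$, such that the following hold for large $k$.

- **(E1)** For independent samples of the two agents, the first $p$ goods of the sample for $a_1$ and the first $t_0$ goods of the sample for $a_2$ share at least two goods, except with probability $e^{-\gamma k}$.
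- **(E2)** Let $P$ be a uniformly random subset of $X\subseteq W$ of a given size at least $t_0$, and fix $Q+1$ sets. Except with probability $(Q+1)e^{-\gamma k}$, each of these sets $Z$ that contains $P$ satisfies $|X\setminus Z|\le\delta d_2$.
- **(E3)** Let $X\subseteq W$ be independent of the core of $a_i$. Except with probability $e^{-\gamma k}$, every block $B$ of that core satisfies $|B\cap X|\ge(|X|/w-\delta)d_i$.

For (E1), the two sets from which the sequences are drawn share at least $10\delta w$ goods. By Hoeffding's inequality, w.h.p. at least $9\delta p$ goods of the first prefix lie in the second set. The expected overlap of the two prefixes is then at least $9\delta pt_0/w=\Omega(k)$, and we apply the inequality again.

For (E2), a set that misses more than $\delta d_2$ goods of $X$ contains $P$ with probability at most $(1-\delta d_2/w)^{t_0}$. Estimate (E3) is Hoeffding's inequality applied to each of the $L$ blocks.

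Set $c=\gamma/7$. Then we can afford union bounds over $R^2$ instances of (E1), and over $R$ instances of (E2) and (E3).

**Claim 2.** *W.h.p., $a_1$ is not full in the profile $(v_1,v_2^{t_0})$, and $a_2$ is not full in the profile $(v_1,v_2^{t_1})$.*

We treat the two statements together. Let $a_i$ be the agent in question and $a_j$ the other agent. Let $k_i$ be the value at which $a_i$ is full, so that $k_1=k$ and $k_2=\ell$. In both cases $k_i\ge|C_j|$, and the petals of $a_j$ have size $\delta d_j$.

Suppose that $a_i$ is full. Then one of her zones $Z$ at level $k_i$ contains one of her petals. Let $X$ be the set from which this petal was drawn.

Her samples are independent of the core and samples of $a_j$, and hence of her own zones. Apply (E2) and (E3) to all $R$ samples. Outside an event of probability $e^{-\Omega(k)}$, every block $B$ of $a_j$ satisfies

$$|B\cap Z|\ \ge\ (x_i-\delta)d_j-\delta d_2\ \ge\ (x_i-2\delta)d_j .$$

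The set $Z\cap C_j$ has at most $k_i$ goods, so it is in the menu of $a_i$. If she reports $\mathrm{add}_{Z\cap C_j}$, she receives all of it. In that profile, $a_j$ obtains value at most

$$\delta d_j+(1-x_i+2\delta)d_j=(x_j-7\delta)d_j<s_j .$$

This contradicts Claim 1, and proves Claim 2.

**Claim 3.** *With probability at least $1/(2w)$, neither agent is full in $(v_1,v_2^\tau)$.*

With probability at least $1/2$, Claim 2 holds and (E1) holds for all $R^2$ pairs of samples. There are at most $w$ stages, so it suffices to find, on this event, one stage at which neither agent is full.

Let $t$ be the first stage at which $a_2$ is not full. It exists by Claim 2. If $t=t_0$, then Claim 2 also shows that $a_1$ is not full.

Suppose that $t>t_0$. Adding a good to a petal never decreases $\varphi_2$, so $v_2^t\ge v_2^{t-1}$. The menu of $a_2$ against $v_1$ is the same at both stages, and she is full at stage $t-1$. She therefore obtains value at least $s_2+t-1$ at stage $t$.

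Her bundle thus contains all but at most one good of one of her petals. By (E1), it meets every petal of $a_1$. So $a_1$ is not full, which proves Claim 3.

**Planting two petals.** Using fresh independent randomness, draw:

- a uniformly random sequence $S_1$ of $k$ distinct goods of $X_1(v_2^\tau)$;
- a uniformly random sequence $S_2$ of $\ell$ distinct goods of $X_2(v_1)$.

As sets, $S_1\in\mathcal M_1(v_2^\tau)$ and $S_2\in\mathcal M_2(v_1)$. By the fixed-point property, $S_i$ is distributed as the sequence of a sample for $a_i$. Moreover,

$$(\text{core and samples of }a_1,\ S_2)\quad\text{is independent of}\quad(\tau,\ \text{core and samples of }a_2,\ S_1).\tag{1}$$

Let $P_1$ be the first $p$ goods of $S_1$, and let $P_2$ be the first $\tau$ goods of $S_2$. Obtain $v_1'$ from $v_1$ by adding the petal $P_1$. Obtain $v_2'$ from $v_2^\tau$ by adding the petal $P_2$.

**Claim 4.** *W.h.p., both of the following hold.*

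*(i) $S_2\in\mathcal M_2(v_1')$, and every $(s_2+\tau)$-set in $\mathcal M_2(v_1')$ belongs to $\mathcal M_2(v_1)$.*

*(ii) $S_1\in\mathcal M_1(v_2')$, and every $k$-set in $\mathcal M_1(v_2')$ belongs to $\mathcal M_1(v_2^\tau)$.*

Put $\varepsilon=e^{-2ck}$, and condition on the core of $a_1$. For $Z\subseteq W$, let $\psi(Z)$ be the largest integer $u$ such that the petal $P$ of a fresh sample satisfies $\varphi_1(Z,P)\ge u$ with probability more than $\varepsilon$. Then

$$\Pr[v_1(Z)<\psi(Z)]\le(1-\varepsilon)^R\le\exp(-e^{ck}).$$

By a union bound, w.h.p. $v_1(Z)\ge\psi(Z)$ for all $2^w$ sets $Z\subseteq W$. Goods outside $W$ do not affect these valuations. So, on this event, adding a fresh petal changes the answer to any given query with probability at most $\varepsilon$.

Apply Lemma 3(c) to $S_2$, and apply Lemma 3(b) at level $s_2+t$ for every stage $t$. This gives at most $(w+1)Q$ queries, determined by $(v_1,S_2)$, such that (i) holds whenever $v_1'$ agrees with $v_1$ on all of them. By (1), $P_1$ is a fresh petal independent of these queries. Hence (i) fails with probability at most $(w+1)Q\varepsilon+e^{-\Omega(k)}=e^{-\Omega(k)}$.

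For (ii), condition on $\tau$ and exchange the roles of the agents. Lemma 3 gives at most $2Q$ queries, determined by $(v_2^\tau,S_1)$. By (1), $P_2$ is a fresh petal independent of them, and the same estimate applies. This proves Claim 4.

**Claim 5.** *W.h.p., both agents are full in $(v_1',v_2')$.*

Consider $a_2$, and write $X=X_2(v_1)$. By Claim 4, w.h.p. $S_2$ lies in one of her zones $Z$ at level $\ell$ against $v_1'$. The list of these zones is determined by $v_1'$. Conditionally on $X$ and $v_1'$, the sequence $S_2$ is uniformly random in $X$. By (E2), w.h.p. $|X\setminus Z|\le\delta d_2$.

The set $X\setminus P_2$ is independent of her core and has at least $(x_2-\delta)w$ goods. By (E3), w.h.p. it contains at least $(x_2-2\delta)d_2$ goods of her first block. At least $(x_2-3\delta)d_2=s_2$ of these goods lie in $Z$.

Together with $P_2$, any $s_2$ of them form a subset of $Z$ whose size and $v_2'$-value both equal $s_2+\tau\le\ell$. This set is in her menu, so she is full.

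The argument for $a_1$ is the same, with $X=X_1(v_2^\tau)$, the sequence $S_1$, and level $k$. It uses $p\le\delta w$ and $d_2\le d_1$. This proves Claim 5.

**The contradiction.** By (1) and (E1), w.h.p. $P_1\cap P_2\ne\varnothing$. Since $1/(2w)$ is only polynomially small in $k$, there is an outcome in which this event and the events of Claims 3, 4 and 5 all hold.

In the profile $(v_1',v_2')$, the bundle of $a_2$ contains a set $I$ made of a petal and $s_2$ further goods from one block. By Claim 4, $I\in\mathcal M_2(v_1)$. If its petal were one of the original petals, then $a_2$ would be full in $(v_1,v_2^\tau)$, contrary to the event of Claim 3. So her bundle contains $P_2$.

For the same reason, the bundle of $a_1$ contains $P_1$. The two bundles intersect, which is impossible. ∎

### 4.3 Asymmetric Agents

With $D=\varnothing$, Lemma 4 gives an $\alpha$-APS mechanism zones of density close to $\alpha$. This is not enough for Theorem 2 when $\alpha\le1/2$. We use unequal entitlements to raise the density of one agent to nearly $\alpha/(1-\alpha)$.

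**Theorem 3.** *For every $\alpha>(3-\sqrt5)/2$ there is a constant $c>0$ with the following property. For every sufficiently large $m$, there are $n\le m$ and entitlements $b_1,\dots,b_n$ for which every deterministic truthful $\alpha$-APS mechanism for binary XOS valuations makes at least $2^{cm}$ value queries in the worst case. This holds even if goods may be discarded.*

*Proof.* By decreasing $\alpha$, we may assume that it is rational and less than $1/2$. The hypothesis gives $\alpha^2-3\alpha+1<0$, which is equivalent to $\alpha/(1-\alpha)+\alpha>1$. Choose positive rationals

$$x_1<\frac{\alpha}{1-\alpha},\qquad x_2<\alpha,\qquad x_1+x_2>1 .$$

Since $x_1(1/\alpha-1)<1$, we can fix an integer $r\ge2$ with

$$x_1\left(\frac{r+2}{\alpha}-r\right)+2<r+2.\tag{2}$$

Let $\lambda=r^2/\alpha$, and take the parameters of Section 4.2 with $k=(r+2)h$.

**The instance.** Let $W$ and $D$ be disjoint sets of goods with $|W|=w$ and $|D|=r^2h$. Take the largest $k$, among the multiples of a suitable fixed integer, for which both sets fit in $M$. Then $k=\Theta(m)$.

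Set $b_1=1/r$ and $b_2=1/r^2$. Add $(r^2-r-1)h$ further agents, each with entitlement $1/|D|$. The entitlements sum to one, and $n\le m$. Fix the report of every further agent to be $\mathrm{add}_D$.

Suppose that $Q\le e^{c'k}$ for a sufficiently small constant $c'>0$. We check the hypotheses of Theorem 2.

**Density of $a_1$.** Each further agent has APS at least $1$, since she can always afford the cheapest good of $D$. As $\alpha>0$, she receives a good of $D$ in every profile. Consequently, every set in the menu of $a_1$ contains at most $(r+1)h$ goods of $D$.

The same bound holds for each of her zones at level $k$. Indeed, $k>(r+1)h$, so a zone with more goods of $D$ would contain a $k$-set with more than $(r+1)h$ goods of $D$.

Apply Lemma 4 with $K=k/\alpha$, $d=rh$ and $z=2h$. We have just verified condition (i). Condition (ii) holds because the valuation in question has APS at least $K$. Inequality (2) provides a constant $\theta>0$, and the bound on $Q$ holds for small $c'$ and large $k$. Thus $a_1$ is $(x_1,r/\alpha)$-dense at level $k$, and hence $(x_1,\lambda)$-dense.

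**Density of $a_2$.** For $\kappa\in\{s_2,\ell\}$, apply Lemma 4 at level $\kappa$. Use $r^2$ in place of $r$, the empty set in place of $D$, and the values $z=0$, $K=\kappa/\alpha$ and $\theta=(\alpha-x_2)/2$. Since $\kappa=\Theta(k)$, the bound on $Q$ again holds. So $a_2$ is $(x_2,\lambda)$-dense at both levels.

For small $c'$, this contradicts Theorem 2. Hence $Q>e^{c'k}=2^{\Omega(m)}$. ∎

### 4.4 Two Symmetric Agents

For two agents with equal entitlements, the value $\lfloor\frac23\mathsf{APS}_i\rfloor\ge\lfloor\frac23\mathsf{MMS}_i\rfloor$ can be guaranteed truthfully (Theorem 1). It can also be guaranteed in polynomial time (Remark 1). So the barrier at $1/2$ disappears for large shares under either requirement alone. Under both requirements, it persists.

**Theorem 4.** *For every $\alpha>1/2$ there are constants $\eta,c>0$ such that the following holds for all sufficiently large $m$. Every deterministic truthful mechanism for two agents with equal entitlements and binary XOS valuations that guarantees $v_i(A_i)\ge\alpha\,\mathsf{MMS}_i-\eta m$ makes at least $2^{cm}$ value queries in the worst case.*

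*Proof.* Choose rationals $1/2<x<\alpha'<\min\{\alpha,1\}$. Use the parameters of Section 4.2 with $x_1=x_2=x$ and $\lambda=2/\alpha'$, taking $k=\Theta(m)$ such that $w\le m$.

For $\kappa\in\{s_2,k,\ell\}$, put $K=\kappa/\alpha'$. An agent with two disjoint non-wasteful $K$-sets obtains value at least $\alpha K-\eta m$. Since $\kappa=\Theta(m)$, this is at least $\kappa$ when $\eta$ is small enough.

Suppose that $Q\le e^{c'k}$ for a sufficiently small $c'>0$. Apply Lemma 4 with $r=2$, $D=\varnothing$, $z=0$ and $\theta=(\alpha'-x)/2$. It shows that both agents are $(x,\lambda)$-dense at all three levels, which contradicts Theorem 2. ∎

## 5 Concluding Remarks

For binary XOS valuations and arbitrary entitlements, the optimal $1/2$-APS guarantee of Chen et al. can be made truthful if goods may be discarded. The number of value queries must then grow from polynomial to exponential. For deterministic mechanisms, this remains necessary at every constant ratio above $(3-\sqrt5)/2$.

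Three questions remain open.

1. We do not claim that $(3-\sqrt5)/2$ is the true threshold. We do not know whether a deterministic truthful mechanism with polynomially many value queries can achieve any positive constant.
2. Theorem 3 relies on unequal entitlements. With equal entitlements, our lower bound covers only ratios above $1/2$.
3. Lemma 3(a) is specific to value queries. It would be interesting to extend the separation to demand queries or to general communication.
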